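# On a two-disturbance principle for non-anticipative selectors in linear retention problems with symmetric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear time-varying system with $n$ states, $m$ controls and an additive disturbance from an arbitrary set $\Omega$. The state and the control must be kept in given convex sets symmetric about the origin; the control sets are convex bodies that vary continuously in time. We prove that if this can be done non-anticipatively against every two disturbances, then it can be done non-anticipatively against all of $\Omega$ after the sets are dilated by a factor $O(d\ln^8 d)$, where $d=n+m$. The factor does not depend on the horizon, the coefficients, the constraints or $\Omega$. Hence the optimal guaranteed result is determined, up to this factor, by problems in which non-anticipativity is required at one instant only. The factor is optimal up to the logarithm: for $m=n$ it cannot be less than $n$, even if any fixed number of instants is tested. The proof rests on a resolution of the identity into causal operators of rank one.

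## Introduction

Let a set $\Omega$ of disturbances on a time interval $T$ be given, and let $\alpha(\omega)$ be the set of controls that keep a system within prescribed constraints under the disturbance $\omega$. To solve the retention problem is to find a non-anticipative selector of the multifunction (m/f) $\alpha$. The general methods for doing so, such as the alternating integral [1] and programmed iterations [2], need infinitely many operations.

Serkov [3] studied the weaker requirement that non-anticipativity hold only at the instants of a finite set $\Delta$. For one instant $\tau$, the greatest multiselector with this property is an explicit projection $\langle\alpha\rangle_\tau$. For several instants it is a superposition of such projections, taken backwards in time. So if the problem is solvable, every $\langle\alpha\rangle_\tau$ has non-empty values. That paper ends by asking what these constructions say about the existence of a fully non-anticipative solution, and how the corresponding guaranteed results are related.

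We show that for linear systems with additive disturbances and symmetric convex constraints, this necessary condition is also sufficient, up to a dilation of the constraints that depends only on the dimension. It is even enough to test two disturbances at a time.

Let $\Gamma$ be the least dilation under which the problem has a non-anticipative solution. Let $\Gamma_k$ be the least dilation under which it has, for each choice of $k$ instants, a solution that is non-anticipative at those instants. Under the assumptions of Sec. 1,
$$
\Gamma_1\le\Gamma\le c\,d\ln^8 d\cdot\Gamma_1,\qquad d=n+m,
$$
with an absolute constant $c$. The set $\Omega$ is arbitrary, so functional constraints on the disturbance, as in [4], are allowed. If $\Omega$ is convex, and the disturbance acts and is observed linearly, the strategy can be taken affine. Conversely, for every $n$ and $k$ there are systems with $m=n$ in which $\Gamma/\Gamma_k$ exceeds any given number less than $n$. We do not close the logarithmic gap between these bounds.

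We know two earlier results of this kind. Arveson's distance formula [5] says that for linear operators in Hilbert space, with the operator norm as the cost, non-anticipativity can be tested one instant at a time without any loss. Our theorem is a counterpart of it for pointwise constraints and arbitrary disturbance sets, where a loss is unavoidable. The finiteness principle of Fefferman and Shvartsman [6] for Lipschitz selections, applied to the tree of disturbance histories, covers the simple motion $\dot x=u$. It allows non-symmetric phase constraints and does not dilate them, but it tests $2^n$ points and leaves the factor unspecified. Affine strategies are known to be optimal for certain scalar systems [7]. For multistage covering problems, approximation bounds are known that grow with the total number of uncertain parameters [8].

The proof uses several known ideas. Lemma 1 is a time-varying form of the Boyd–Doyle inequality [9]. Lemma 2 is an analogue of one half of the Besov space description of Hankel operators of Schatten classes [10, Ch. 6]. The cut-offs of Sec. 3 are matrix versions of outer functions (compare [11]), and we group them by the binary counter of Bentley and Saxe [12]. The final compactness argument is standard; compare [13, 14].

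The outline is as follows. Sec. 1 states the problem. Secs. 2 and 3 contain auxiliary estimates. Sec. 4 constructs the resolution of the identity (Theorem 1). Sec. 5 derives the main results in discrete and continuous time (Theorems 2 and 3). Sec. 6 gives the lower bound and shows that the disturbance must be additive. Sec. 7 lists open questions.

## 1. Definitions and notation

Let $T=[t_0,\vartheta]$, $n,m\ge1$ and $U=L^\infty(T,\mathbb R^m)$. Let $A(\cdot)$ and $B(\cdot)$ be integrable matrices of sizes $n\times n$ and $n\times m$. For $u\in U$, denote by $Su$ the solution of $\dot x=A(t)x+B(t)u$, $x(t_0)=0$.

Let $\Omega$ be a non-empty set, and let a free motion $\xi(\cdot,\omega):T\to\mathbb R^n$ be assigned to each $\omega\in\Omega$. The motion of the system is
$$
x(t;u,\omega)=(Su)(t)+\xi(t,\omega).
$$
The basic case is the equation $\dot x=A(t)x+B(t)u+\omega(t)$ with a given initial state.

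We write $\omega\sim_\tau\omega'$ if the two disturbances cannot be distinguished by the instant $\tau$. In the basic case this means that they coincide on $[t_0,\tau]$. We assume only that the $\sim_\tau$ are equivalence relations which become finer as $\tau$ grows.

The problem is called *convex* if $\Omega$ is a convex subset of a vector space, the maps $\xi(t,\cdot)$ are affine, and $\omega\sim_\tau\omega'$ means $\pi_\tau\omega=\pi_\tau\omega'$ for some linear maps $\pi_\tau$. Here a map is affine if it preserves convex combinations.

Let $p_t$, $t\in T$, be norms on $\mathbb R^m$, with $p_t(u)$ continuous in $(t,u)$. Let $q_t$, $t\in T$, be arbitrary seminorms on $\mathbb R^n$. Put
$$
\|u\|_U=\operatorname*{ess\,sup}_{t\in T}p_t(u(t)),\qquad
\mathcal J(u,\omega)=\max\Big\{\|u\|_U,\ \sup_{t\in T}q_t(x(t;u,\omega))\Big\}.
$$
The m/f $\alpha_\rho(\omega)=\{u\in U\mid \mathcal J(u,\omega)\le\rho\}$ describes the retention problem with constraints dilated by $\rho>0$.

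A map $\mathbf u:\Omega\to U$ is *non-anticipative at* $\tau$ if $\omega\sim_\tau\omega'$ implies $\mathbf u(\omega)=\mathbf u(\omega')$ a.e. on $[t_0,\tau]$. It is *non-anticipative* if this holds for all $\tau\in T$. For $\Delta\subset T$, let $\Gamma_\Delta$ be the infimum of those $\rho$ for which $\alpha_\rho$ has a selector that is non-anticipative at all $\tau\in\Delta$. Put
$$
\Gamma=\Gamma_T,\qquad \Gamma_k=\sup\{\Gamma_\Delta\mid \#\Delta\le k\}.
$$

We call $\alpha_\rho$ *pairwise solvable* if, whenever $\tau\in T$ and $\omega\sim_\tau\omega'$, there are $u\in\alpha_\rho(\omega)$ and $u'\in\alpha_\rho(\omega')$ that coincide a.e. on $[t_0,\tau]$. This holds if the restriction of $\alpha_\rho$ to every set of at most two disturbances has a non-anticipative selector. It also holds if all the sets
$$
\langle\alpha_\rho\rangle_\tau(\omega)=\{u\in\alpha_\rho(\omega)\mid \forall\omega'\sim_\tau\omega\ \ \exists u'\in\alpha_\rho(\omega'):\ u'=u \text{ a.e. on }[t_0,\tau]\}
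$$
of [3] are non-empty.

Below, $|x|$ is the Euclidean or $L^2$ norm, $\|\cdot\|_1$ is the $L^1$ norm, and $\mathbf 1$ is the identity matrix. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The nuclear norm is the sum of the singular values. For a symmetric matrix $G$ we write $G[x]=x^\top Gx$. All constants in $O(\cdot)$ are absolute.

## 2. Operators of bounded width

Let $\Phi:\mathbb R^P\to L^2[0,1)$ be a contraction whose columns $\phi_j=\Phi e_j$ are step functions, extended by zero to $\mathbb R$. We say that $\Phi$ has *width at most* $d$ if there are points $0\le s_1\le\dots\le s_P<1$ such that

- $\phi_j$ vanishes to the left of $s_j$;
- for each $\tau$, the functions $\phi_j1_{[\tau,1)}$ with $s_j\le\tau$ span a space of dimension at most $d$.

In Secs. 2–4 such an operator is fixed, and $d\ge2$.

A *cell* is a dyadic interval $I=[a,a+h)\subset[0,1)$. Its length is $|I|$, and its two halves are its *children*. Put $I^*=[a,a+2h)$, and let $\mathbb R^I$ be the span of those $e_j$ for which $s_j\in I$. Define
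$$
\Phi_Ix=1_{I^*}\Phi x,\qquad x\in\mathbb R^I .
$$
If $J=[a,a+h)$ is a child of $I$, put $\Psi_J=\Phi_I-\Phi_J$ on $\mathbb R^J$. This is a contraction of rank at most $d$. It is obtained from $\Phi$ by restricting the values to an interval contained in $[a+2h,a+4h)$.

**Lemma 1.** For every cell $I$,
$$
\sum_{s_j\in I}\|\Phi_Ie_j\|_1^2\le 8d^2|I|.
$$

*Proof.* Split $I^*$ into consecutive intervals, of lengths $\mu_l$, on which all the $\phi_j$ are constant and whose endpoints include all $s_j\in I$. Let $K=(K_{lj})$ be the matrix of $\Phi_I$ with respect to the normalized indicators of these intervals.

We consider only pairs $(l,j)$ for which the $l$-th interval lies to the right of $s_j$, since the other entries vanish. For such a pair, let $\nu(l,j)$ be the nuclear norm of the submatrix with rows $\ge l$ and columns $\le j$. It is at most $d$. For an empty submatrix put $\nu=0$.

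Write the submatrix as $VW^\top$ with $\|V\|_F^2=\|W\|_F^2=\nu(l,j)$. The nuclear norm of any product $V'W'^\top$ is at most $\frac12(\|V'\|_F^2+\|W'\|_F^2)$. Deleting the row $V_l$, or the row $W_j$, therefore gives
$$
|V_l|^2\le2\big(\nu(l,j)-\nu(l+1,j)\big),\qquad |W_j|^2\le2\big(\nu(l,j)-\nu(l,j-1)\big).
$$
Since $|K_{lj}|\le|V_l||W_j|$, for any vectors $f,g$ we have
$$
|K_{lj}f_lg_j|\le\big(\nu(l,j)-\nu(l,j-1)\big)f_l^2+\big(\nu(l,j)-\nu(l+1,j)\big)g_j^2 .
$$
The sums over $j$ and over $l$ telescope, so the total is at most $d(|f|^2+|g|^2)$. Hence the matrix $(|K_{lj}|)$ has norm at most $2d$. Its transpose maps the vector $(\sqrt{\mu_l})$, of squared norm $2|I|$, to the vector $(\|\Phi_Ie_j\|_1)$. ∎

For an integer $L\ge1$, let $r_J(L)$ be the number of singular values of $\Psi_J$ greater than $2^{-L}$, and let $\eta_J(L)$ be the sum of the remaining singular values.

**Lemma 2.** With summation over all cells $J\ne[0,1)$,
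$$
\sum_J|J|\,r_J(L)\le4d(L+2),\qquad \sum_J|J|\,\eta_J(L)\le 8d(L+4)2^{-L}.
$$

*Proof.* 1. Put $\varepsilon=2^{-L}$ and $q=2L+4$. Keep only the cells whose generation $\log_2(1/|J|)$ lies in one fixed residue class modulo $q$. List all singular values $\sigma_i>\varepsilon$ of the corresponding operators $\Psi_J$, with their cells $J_i$ and unit singular vectors: $\Psi_{J_i}v_i=\sigma_if_i$. The list is finite because the $\phi_j$ are bounded. For the first inequality it suffices to prove that $\Sigma=\sum_i|J_i|\le2d$.

Call $J_i+|J_i|$ the *gap* of the index $i$. It lies in $[0,1)$, between $J_i$ and the support of $f_i$. For $\tau\in[0,1)$, let $\mathcal S_\tau$ be the set of indices whose gap contains $\tau$. By the width condition, the matrix $(\langle\Phi v_i,f_j\rangle)_{i,j\in\mathcal S_\tau}$ has rank at most $d$.

Indices of $\mathcal S_\tau$ from the same generation belong to the same cell. So this matrix equals $\operatorname{diag}(\sigma_i)+O_\tau$, where $O_\tau$ consists of the entries that join different generations. On the kernel of the matrix we have $|O_\tau x|\ge\varepsilon|x|$. Consequently,
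$$
\|O_\tau\|_F^2\ge\varepsilon^2(\#\mathcal S_\tau-d). \tag{1}
$$

2\. Within one generation the $v_j$ are orthonormal. The $f_j$ are orthonormal within each cell, and the intervals that carry them overlap at most twice. By Bessel's inequality, for fixed $i$ the sum of $\langle\Phi v_i,f_j\rangle^2+\langle\Phi v_j,f_i\rangle^2$ over all $j$ of one generation is at most $3$.

If $J_j$ is shorter than $J_i$, the two gaps meet in a set of length at most $|J_j|$. Integrating (1) over $\tau$, we obtain
$$
\varepsilon^2(\Sigma-d)\le3\Sigma\sum_{k\ge1}2^{-qk}\le\tfrac12\varepsilon^2\Sigma .
$$
Thus $\Sigma\le2d$.

3\. The second inequality follows from the first, because $\eta_J(L)\le\sum_{i\ge L}2^{-i}r_J(i+1)$. ∎

## 3. Cut-offs: basic properties

For a unit vector $v\in\mathbb R^I$, put $\varsigma_j=1-\frac12\sum_{i\le j}v_i^2\in[\frac12,1]$. The *lower cut-off along* $v$ is the lower triangular matrix $C$ with
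$$
C_{jj}=\sqrt{\varsigma_j/\varsigma_{j-1}},\qquad C_{ij}=-\frac{v_iv_j}{2\sqrt{\varsigma_{j-1}\varsigma_j}}\quad(i>j).
$$
The *upper cut-off* is defined by reversing the order of the indices. The identity $v_j^2/(2\varsigma_{j-1}\varsigma_j)=1/\varsigma_j-1/\varsigma_{j-1}$ gives
$$
CC^\top=\mathbf 1-\tfrac12vv^\top. \tag{2}
$$
Also $0\le1-C_{jj}\le v_j^2$. We extend $C$ to $\mathbb R^P$ by the identity.

For a matrix $N$, let $N_J$ be its diagonal block on $\mathbb R^J$. On triangular matrices of one kind, the map $N\mapsto N_J$ is multiplicative. For a square contraction $N$, put
$$
\operatorname{Iso}N=\{x\mid |Nx|=|x|\}=\ker(\mathbf 1-N^\top N),\qquad \delta(N)=\operatorname{rank}(\mathbf 1-N^\top N).
$$

**Lemma 3.** Let $N,N'$ be triangular contractions of $\mathbb R^I$, and let $C$ be a cut-off along $v$, all of the same kind.

(i) $\delta(NN')\le\delta(N)+\delta(N')$. If $x\in\operatorname{Iso}(NN')$, then $x\in\operatorname{Iso}N'$ and $N'x\in\operatorname{Iso}N$.

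(ii) $\delta(N_J)\le\delta(N)$ for each child $J$ of $I$.

(iii) $\delta(C)=1$, and $Cx\perp v$ for $x\in\operatorname{Iso}C$. If $v\perp\operatorname{Iso}N$, then $\delta(NC)\le\delta(N)$.

(iv) If $G\succeq0$, then $\operatorname{tr}C^\top GC\le\operatorname{tr}G$. If $v$ is an eigenvector of $G$, the spectrum of $C^\top GC$ is that of $G$ with this one eigenvalue halved.

(v) If $N$ is a diagonal block of a product of $\nu$ cut-offs of one kind, then $\|\mathbf 1-N\|_F^2\le2\nu$.

*Proof.* Item (i) follows from
$$
\mathbf 1-(NN')^\top NN'=(\mathbf 1-N'^\top N')+N'^\top(\mathbf 1-N^\top N)N'.
$$

For (ii), if $\mathbb R^J$ is invariant under $N$, then $\mathbf 1-N_J^\top N_J=(\mathbf 1-N^\top N)_J$. Otherwise $\mathbb R^J$ is invariant under $N^\top$, and we use the fact that $\delta$ is unchanged by transposition.

By (2), $(CC^\top)^{-1}=\mathbf 1+vv^\top$. Hence
$$
\mathbf 1-(NC)^\top NC=C^\top(\mathbf 1-N^\top N+vv^\top)C .
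$$
This gives (iii); for its first two claims take $N=\mathbf 1$.

Item (iv) holds because $C^\top GC$ has the same spectrum as $G^{1/2}(\mathbf 1-\frac12vv^\top)G^{1/2}$.

For (v), every contraction satisfies $\|\mathbf 1-N\|_F^2\le2\operatorname{tr}(\mathbf 1-N)$. The diagonal entries of the factors lie in $[0,1]$ and are multiplied, and $\operatorname{tr}(\mathbf 1-C)\le1$ for each factor. So $\operatorname{tr}(\mathbf 1-N)\le\nu$. ∎

A matrix $ab^\top$ is a *causal dyad* if there is an index $j$ such that $a_i=0$ for $i<j$ and $b_i=0$ for $i>j$. If $X$ is lower triangular and $Y$ is upper triangular, then $(Xa)(Yb)^\top$ is again a causal dyad.

**Lemma 4.** Let $\|\cdot\|'$ and $\|\cdot\|''$ be seminorms on $\mathbb R^I$. Suppose that each is bounded by $w|\cdot|$, and that for each of them the squares of its values at the basis vectors sum to at most $\sigma^2$. Let $F=\mathbf 1-C$ for a lower cut-off $C$, or $F=\mathbf 1-C^\top$ for an upper one. Then, for every integer $k\ge1$, the matrix $F$ is a finite sum of causal dyads $ab^\top$ with
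$$
\sum\|a\|'\,\|b\|''\le3kw^2+2^{-k}\sigma^2 .
$$

*Proof.* The matrix $F$ is lower triangular and $|F_{jj}|\le v_j^2$. For $i>j$ we have $F_{ij}=y_iz_j$, where $|y_i|,|z_i|\le|v_i|$.

Take a diagonal block of $F$, and call $\mu=\sum v_i^2$, summed over its indices, its mass. Choose an index $j$ of the block with mass at most $\mu/2$ strictly on each side. The entries of the block in rows $\ge j$ and columns $\le j$ form the causal dyad $(y1_{\ge j})(z1_{\le j})^\top$, plus a multiple of $e_je_j^\top$ with coefficient at most $2v_j^2$ in modulus. These two terms contribute at most $3w^2\mu$. Two diagonal blocks of mass at most $\mu/2$ remain.

Start from the whole matrix and perform $k$ such rounds. They contribute at most $3kw^2$ and leave disjoint blocks of mass at most $2^{-k}$. Expand these blocks entry by entry. Since $|F_{ij}|\le|v_i||v_j|$, the Cauchy–Schwarz inequality bounds their total contribution by $2^{-k}\sigma^2$. ∎

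## 4. A construction of a causal resolution of the identity

**Theorem 1.** If $\Phi$ has width at most $d$, $d\ge2$, then the identity of $\mathbb R^P$ is a finite sum of causal dyads $a_\nu b_\nu^\top$ such that
$$
\sum_\nu\|\Phi a_\nu\|_1\,\|\Phi b_\nu\|_1\le\gamma_d:=c_0\,d\ln^8d,
$$
where $c_0$ is an absolute constant.

By Lemma 1, the dyads $e_je_j^\top$ give the bound $8d^2$. The loss arises because a column can have tails at about $d$ different scales. We shall move from long cells to short ones and suppress these tails by cut-offs. A cut-off has a tail of its own, so the cut-offs are merged into groups, of which only $O(\ln d)$ exist at any time.

*Proof.* **1. States.** Let $L$ be the least positive integer with $2^L\ge27d^2L^3$, so that $L=O(\ln d)$. Put
$$
D=2^L,\qquad \kappa=12L^2,\qquad\theta=3+2L\kappa .
$$
Then $d^2\theta\le D$. We abbreviate $r_J=r_J(L)$ and $\eta_J=\eta_J(L)$.

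A *state* in a cell $I$ consists of the following data.

- An ordered product $X$ of cut-offs of one kind, each along a vector of $\mathbb R^{I'}$ for some cell $I'\supset I$. The factors are divided into consecutive groups $g=1,\dots,\bar g$. We write $N_g$ for the block on $\mathbb R^I$ of the product of group $g$, and put $M_g=N_g\cdots N_{\bar g}$, $M_{\bar g+1}=\mathbf 1$. Thus $X_I=M_1$.
- For each group, a *level* $k_g\ge0$, an *age* $\ell_g\ge0$ and a form $G_g\succeq0$ on $\mathbb R^I$.
- An orthogonal projection $Q$ in $\mathbb R^I$, and a finite list $\mathcal R$ of linear maps from $\mathbb R^I$ to Hilbert spaces.

We require that, for all $x\in\mathbb R^I$ and all $g$,
$$
\|\Phi Xx\|_1\le\|\Phi_IX_Ix\|_1+2|I|^{1/2}\Big(|QX_Ix|+\sum_g\sqrt{(2-2^{-\ell_g})\,G_g[x]}+\sum_{R\in\mathcal R}|Rx|\Big), \tag{3}
$$
$$
\delta(N_g)\le2^{k_g},\qquad G_g\text{ vanishes on }\operatorname{Iso}M_g. \tag{4}
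$$
In the cell $[0,1)$ we start with $X=\mathbf 1$, no groups, $Q=0$ and an empty list.

To *append* a cut-off $C$ of $\mathbb R^I$ means to add it at the end of the last group and to replace $X$, $G_g$, $R$ by $XC$, $C^\top G_gC$, $RC$. Substituting $Cx$ for $x$ shows that (3) is preserved. The second condition in (4) is preserved by Lemma 3(i).

**2. Operations.** We use three operations, and each preserves (3) and (4).

*Insertion.* Open a new last group of level $0$ and age $0$, with form $ww^\top$, where $|w|\le1$. Then append the cut-off along a unit vector $v$ of which $w$ is a multiple. By Lemma 3(iii), the new group satisfies (4). There are two types of insertion.

- In a *compulsory* insertion we take a unit vector $y$ in the range of $Q$, put $w=X_I^\top y$, and replace $Q$ by $Q-yy^\top$. Inequality (3) persists by the triangle inequality.
- In a *corrective* insertion $w=0$, and $v$ is a leading eigenvector of $\sum_gG_g$.

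*Merging.* Suppose that the last two groups both have level $k-1$. Unite them, and put $N=N_{\bar g-1}N_{\bar g}$ and $G=G_{\bar g-1}+G_{\bar g}$. Their two terms in (3) are together at most $2\sqrt{G[x]}$. By Lemma 3(i), $\delta(N)\le2^k$ and $G$ vanishes on $\operatorname{Iso}N$. In particular, $\operatorname{rank}G\le2^k$.

As long as $\|G\|>D^{-3}$, append the cut-off along a leading eigenvector of $G$, updating $N$ and $G$. This vector is orthogonal to $\operatorname{Iso}N$, so by Lemma 3(iii) the defect $\delta(N)$ does not increase. When this is finished, add $2G^{1/2}$ to $\mathcal R$, and give the united group level $k$, age $0$ and the zero form.

*Descent.* Suppose that $Q=0$. Let $J$ be a child of $I$, and let $J'$ be the other child. Let $O_g$ be the block of $N_g$ that maps $\mathbb R^J$ to $\mathbb R^{J'}$. For $x\in\mathbb R^J$, multiplication of block triangular matrices gives
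$$
X_Ix=X_Jx+x',\qquad x'=\sum_g(N_1\cdots N_{g-1})_{J'}\,O_g\,(M_{g+1})_J\,x .
$$
Since $|I^*|=4|J|$, it follows that
$$
\|\Phi_IX_Ix\|_1\le\|\Phi_JX_Jx\|_1+2|J|^{1/2}\Big(|\Psi_JX_Jx|+\sum_g|O_g(M_{g+1})_Jx|\Big). \tag{5}
$$

The state in $J$ has the same product, groups and levels. The ages increase by one, and the new forms are
$$
G_g^{\rm new}[x]=2G_g[x]+2^{\ell_g+1}|O_g(M_{g+1})_Jx|^2,\qquad x\in\mathbb R^J,
$$
where $\ell_g$ is the old age. The new $Q$ projects onto the $r_J$ leading right singular vectors of $\Psi_J$. Each $R\in\mathcal R$ is restricted to $\mathbb R^J$ and multiplied by $\sqrt2$. Finally, the map $\Psi_J(\mathbf 1-Q)X_J$, whose Frobenius norm is at most $\eta_J$, is added to $\mathcal R$.

Inequality (3) in $J$ follows from (3) in $I$, from (5), and from
$$
\sqrt{(2-2^{-\ell})\,2G}+z\le\sqrt{(2-2^{-\ell-1})(2G+2^{\ell+1}z^2)}\qquad(G,z\ge0).
$$
The first condition in (4) follows from Lemma 3(ii). For the second, let $x\in\operatorname{Iso}(M_g)_J$. Then $x\in\operatorname{Iso}M_g$, so $G_g[x]=0$. Also $(M_{g+1})_Jx\in\operatorname{Iso}(N_g)_J$, and $O_g$ vanishes on this subspace because $N_g$ is a contraction.

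**3. The procedure.** With a state we associate the quantities
$$
Z=\sum_g\Big(\operatorname{tr}G_g+2^{\ell_g}\|\mathbf 1-N_g\|_F^2+\kappa2^{k_g}(2L-k_g)\Big),
$$
$$
E=\sum_{R\in\mathcal R}\|R\|_F,\qquad \chi=\sum_g2^{k_g}.
$$
Here $\chi$ is the number of insertions made so far in the cell and its ancestors.

We run two copies of the construction, one with lower and one with upper cut-offs. A cell $I$ is *terminal* if $2P|I|\le1$, or if on arrival in $I$ one of the copies has $Z>D$ or $E>1$. Nothing is done in a terminal cell.

In a non-terminal cell, each copy makes compulsory insertions until $Q=0$. It then makes corrective insertions as long as $\|\sum_gG_g\|>2\theta$. After every insertion it merges the last two groups, repeatedly, as long as their levels are equal. Finally it descends into both children.

We claim that throughout the work in a non-terminal cell
$$
Z\le2D,\qquad\chi\le D, \tag{6}
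$$
and that every group of level $k$ contains at most $2^k(1+k(4L+1))$ cut-offs. We argue by induction on the operations. Under (6), all levels are at most $L$, the last bound is at most $\frac12\kappa2^k$, and
$$
Z\ge\kappa L\chi. \tag{7}
$$

Consider a merging that produces level $k$. The form $G$ has at most $2^k$ non-zero eigenvalues, each at most $2D$. By Lemma 3(iv), at most $2^k(4L+1)$ cut-offs are appended, which gives the bound on the size of the group. By Lemma 3(v), the united group has $\|\mathbf 1-N\|_F^2\le\kappa2^k$. The last term of $Z$ decreases by exactly $\kappa2^k$. So merging does not increase $Z$.

An insertion adds a term of size at most $\theta$ to $Z$. A corrective insertion also lowers $\sum_g\operatorname{tr}G_g$ by more than $\theta$, so it does not increase $Z$. There are at most $d$ compulsory insertions in the cell. Hence $Z\le D+d\theta\le2D$.

By (7), $\chi\le D/6$ before each insertion, so $\chi\le D$ after it. This proves the claim and shows that the work in the cell ends.

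Between insertions the levels strictly decrease with $g$, so there are never more than $L+2$ groups. Each merging adds at most $2\sqrt{D\cdot D^{-3}}=2/D$ to $E$, and there are at most $\chi$ mergings. Thus $E\le3$ in a non-terminal cell. Since $\eta_J\le d/D\le1$, we have $E\le6$ on arrival in any cell.

**4. Averages.** The terminal cells form a finite partition of $[0,1)$. Let $\mathbb E$ denote the average over them, with weights $|I|$.

In a descent, the mean of $Z$ over the two children does not exceed its value in the parent. Indeed, $\operatorname{tr}G_g$ is the sum of the traces of its two diagonal blocks, and
$$
\|\mathbf 1-N_g\|_F^2=\sum_J\big(\|\mathbf 1-(N_g)_J\|_F^2+\|O_g\|_F^2\big),
$$
where the sum is over the two children and $O_g$ depends on $J$. Likewise, the mean of $\sqrt2\,\|R|_{\mathbb R^J}\|_F$ over the two children is at most $\|R\|_F$.

Step 3, (7) and Lemma 2 now give, for each copy,
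$$
\mathbb EZ\le\theta\sum_J|J|r_J=O(dL^4),\qquad \mathbb E\chi=O(dL), \tag{8}
$$
$$
\mathbb EE\le\frac2D\,\mathbb E\chi+\sum_J|J|\eta_J=O(dL/D).
$$
By Markov's inequality, the terminal cells with $2P|I|>1$ have total length $O(dL^4/D)$. If $\nu_I$ is the number of cut-offs appended in the cell $I$ by one copy, then
$$
\sum_I|I|\,\nu_I\le\tfrac12\kappa\,\mathbb E\chi=O(dL^3). \tag{9}
$$

**5. Norm estimates.** When the work in a non-terminal cell ends, $Q=0$ and $\|\sum_gG_g\|\le2\theta$. Hence (3) gives
$$
\|\Phi Xx\|_1\le O(L^2)\,|I|^{1/2}|x|,\qquad x\in\mathbb R^I. \tag{10}
$$
The cut-offs appended in a child $J$ are contractions of $\mathbb R^J$. So, with an extra factor $\sqrt2$, the parent's estimate gives (10) at every moment of the work in $J$. In the cell $[0,1)$ the estimate is trivial.

By Lemma 3(v), $\|\mathbf 1-X_I\|_F^2\le\kappa\chi\le Z$. Apply (3) to the basis vectors, writing $X_Ie_j=e_j-(\mathbf 1-X_I)e_j$. This gives
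$$
\sum_{s_j\in I}\|\Phi Xe_j\|_1^2=O\Big(\sum_{s_j\in I}\|\Phi_Ie_j\|_1^2+|I|(d+LZ)\Big). \tag{11}
$$
The estimate also holds during a merging, with the value that $Z$ had at its start. By Lemma 1 and (6), the right side is $O(D^2|I|)$ in a non-terminal cell.

Now sum the first term on the right of (11) over the terminal cells. The cells with $2P|I|\le1$ contribute at most $1$, because $\|\Phi_Ie_j\|_1^2\le2|I|$. By Lemma 1 and step 4, the others contribute $O(d^3L^4/D)=O(dL^4)$. Together with (8) this yields
$$
\sum_{I\ \rm terminal}\ \sum_{s_j\in I}\|\Phi Xe_j\|_1^2=O(dL^5). \tag{12}
$$

**6. The resolution.** Let $X$ be the current product of the lower copy and $Y$ that of the upper copy. Let $\Pi_I$ be the orthogonal projection onto $\mathbb R^I$. We follow the matrix $X\Pi_IY^\top$, which initially equals $\mathbf 1$.

In a descent it splits into the two corresponding matrices of the children. When either copy appends a cut-off, it decreases by $XFY^\top$, with $F$ as in Lemma 4. Therefore $\mathbf 1$ is the sum of all these increments and of the matrices $X\Pi_IY^\top$ in the terminal cells.

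For an increment in the cell $I$, apply Lemma 4 with the seminorms $\|\Phi X\,\cdot\|_1$ and $\|\Phi Y\,\cdot\|_1$, and with $k=2L$. By step 5 we can take $w^2=O(L^4|I|)$ and $\sigma^2=O(D^2|I|)$. So the increment is a sum of causal dyads that contributes $O(L^5|I|)$ to the sum in the theorem. By (9), all the increments together contribute $O(dL^8)$.

In a terminal cell, write $X\Pi_IY^\top=\sum_{s_j\in I}(Xe_j)(Ye_j)^\top$. By (12), applied to both copies, these causal dyads contribute $O(dL^5)$. ∎

## 5. From pairs of disturbances to a non-anticipative selector

We begin with a system in discrete time,
$$
x_0=0,\qquad x_i=A_ix_{i-1}+B_iu_i,\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m,\ i=1,\dots,N.
$$
Let $\Lambda$ be the disjoint union of finite non-empty sets $\Lambda_1,\dots,\Lambda_N$. Let $H:\mathbb R^{mN}\to\mathbb R^\Lambda$ be an injective linear map such that, for $l\in\Lambda_i$, the output $(Hu)_l$ is a linear function of $(x_{i-1},u_i)$. Let $f:\Omega\to\mathbb R^\Lambda$ be any map, and let $\sim_1,\dots,\sim_N$ be successively finer equivalence relations on $\Omega$. Convexity of the problem is understood as in Sec. 1, with $f$ in place of $\xi$.

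**Theorem 2.** Suppose that, whenever $\omega\sim_i\omega'$, there are controls $u,u'$ that coincide at the steps $1,\dots,i$ and satisfy
$$
\|Hu+f(\omega)\|_\infty\le\rho,\qquad\|Hu'+f(\omega')\|_\infty\le\rho .
$$
Then there is a map $\mathbf u:\Omega\to\mathbb R^{mN}$ such that each $\mathbf u_i$ is constant on the classes of $\sim_i$ and
$$
\|H\mathbf u(\omega)+f(\omega)\|_\infty\le(1+4\gamma_{n+m})\rho\qquad\text{for all }\omega\in\Omega .
$$
In a convex problem, $\mathbf u$ can be chosen affine.

*Proof.* Put $d=n+m$. By a *resolution* we mean a finite family of steps $i_\nu$, controls $z_\nu$ and linear functionals $\beta_\nu$ on $\mathbb R^\Lambda$ with three properties:

- $z_\nu$ vanishes at the steps before $i_\nu$;
- $\beta_\nu(Hu)$ depends only on $u_1,\dots,u_{i_\nu}$;
- $\sum_\nu\beta_\nu(Hu)\,z_\nu=u$ for all $u$.

Let $\|\beta_\nu\|$ be the norm dual to $\|\cdot\|_\infty$. The *profile* of the resolution is the vector $V\in\mathbb R^\Lambda$ with
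$$
V_l=\sum_\nu|(Hz_\nu)_l|\,\|\beta_\nu\|.
$$

1\. We show that for every strictly positive probability vector $\mu$ on $\Lambda$, some resolution has $\sum_l\mu_lV_l\le\gamma_d$.

Assign to the elements of $\Lambda_1,\dots,\Lambda_N$, in this order, consecutive subintervals of $[0,1)$ of lengths $\mu_l$. This identifies $\mathbb R^\Lambda$ with a space of step functions. Orthonormalize the $P=mN$ columns of $H$ in $L^2$, starting from the last one. We obtain an isometry $\Phi=HW$, where $W$ is invertible and lower triangular. For a column $j$ of step $i$, let $s_j$ be the left end of the first interval of $\Lambda_i$. Then $\phi_j$ vanishes to the left of $s_j$.

Let $\tau$ lie in an interval of $\Lambda_i$, and let $Hu$ be a combination of the $\phi_j$ with $s_j\le\tau$. It is orthogonal to $Hu'$ for every $u'$ supported on the steps after $i$. If $(x_{i-1},u_i)=0$, then the part of $Hu$ on $\Lambda_i\cup\dots\cup\Lambda_N$ is itself such an $Hu'$, and therefore vanishes. So $(Hu)1_{[\tau,1)}$ is a linear function of $(x_{i-1},u_i)$. Hence $\Phi$ has width at most $d$.

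Take the dyads of Theorem 1. Let $i_\nu$ be the step of an index that separates $b_\nu$ from $a_\nu$ in the definition of a causal dyad. Put $z_\nu=Wa_\nu$ and $\beta_\nu=\langle\Phi b_\nu,\cdot\rangle$. Since $\beta_\nu(Hu)=b_\nu^\top W^{-1}u$, this is a resolution. For it,
$$
\sum_l\mu_lV_l=\sum_\nu\|\Phi a_\nu\|_1\|\Phi b_\nu\|_1\le\gamma_d .
$$

2\. Some resolution has $V_l\le2\gamma_d$ for all $l$. Indeed, the set of profiles is convex: join two resolutions after multiplying their controls by $\lambda$ and $1-\lambda$. If no profile had the stated property, separation would give a probability vector $\mu^0$ with $\sum_l\mu^0_lV_l\ge2\gamma_d$ for every profile. This contradicts step 1, applied to a strictly positive probability vector $\mu\ge\frac23\mu^0$.

3\. Fix such a resolution, and put $h_\nu(\omega)=\beta_\nu(f(\omega))$. If $\omega\sim_{i_\nu}\omega'$, the controls in the hypothesis satisfy $\beta_\nu(Hu)=\beta_\nu(Hu')$. Therefore
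$$
|h_\nu(\omega)-h_\nu(\omega')|\le2\rho\|\beta_\nu\|.
$$
Taking the midpoint of the range of $h_\nu$ on each class, we obtain a function $\tilde h_\nu$ that is constant on the classes of $\sim_{i_\nu}$ and satisfies
$$
|h_\nu-\tilde h_\nu|\le\rho\|\beta_\nu\|. \tag{13}
$$

Define $\mathbf u(\omega)=-\sum_\nu\tilde h_\nu(\omega)z_\nu$. Its component at step $i$ involves only the terms with $i_\nu\le i$, so it is constant on the classes of $\sim_i$.

For a given $\omega$, the hypothesis with $\omega'=\omega$ provides a control $u^0$ such that $y^0=Hu^0+f(\omega)$ has $\|y^0\|_\infty\le\rho$. By the third property of a resolution,
$$
\mathbf u(\omega)-u^0=\sum_\nu\big(h_\nu(\omega)-\tilde h_\nu(\omega)-\beta_\nu(y^0)\big)z_\nu .
$$
Hence $|(H\mathbf u(\omega)+f(\omega))_l|\le\rho+2\rho V_l\le(1+4\gamma_d)\rho$.

4\. In a convex problem, $\tilde h_\nu$ can be chosen affine. This is Sukharev's theorem [15], and we recall the argument. Write $\pi=\pi_{i_\nu}$. On the convex set $\pi\Omega$ the functions
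$$
h^-(z)=\sup_{\pi\omega=z}h_\nu(\omega)-\rho\|\beta_\nu\|,\qquad h^+(z)=\inf_{\pi\omega=z}h_\nu(\omega)+\rho\|\beta_\nu\|
$$
are finite, $h^-$ is concave, $h^+$ is convex, and $h^-\le h^+$. On the convex hull of any finite set, finite-dimensional separation gives an affine function between them. By compactness of $\prod_z[h^-(z),h^+(z)]$, there is such a function on all of $\pi\Omega$. Its composition with $\pi$ satisfies (13). ∎

**Remark 1.** Suppose that for each $i$ we have a solution $\mathbf u^i$ with bound $\rho$ whose first $i$ components are constant on the classes of $\sim_i$. Then $\tilde h_\nu=-\beta_\nu(H\mathbf u^{i_\nu})$ satisfies (13). So the strategy has the form $\sum_iD_i\mathbf u^i$, with matrices $D_i$ that do not depend on $\Omega$ or $f$. The one-instant problems can thus be solved independently of one another, whereas the exact superposition in [3] must be taken in a fixed order.

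We return to the problem of Sec. 1. Put $K_d=8(1+4\gamma_d)=O(d\ln^8d)$.

**Theorem 3.** Let $d=n+m$ and $\rho>0$. If $\alpha_\rho$ is pairwise solvable, then $\alpha_{K_d\rho}$ has a non-anticipative selector. In a convex problem, the selector can be chosen affine.

*Proof.* 1. Fix a finite set $\Delta\subset T$. For a partition $t_0=\tau_0<\dots<\tau_N=\vartheta$ containing $\Delta$, let $\bar u$ be obtained from $u$ by averaging over each step. Choose the partition so fine that $p_t\le2p_s$ for $t,s$ in the same closed step, and
$$
q_t\big((Su-S\bar u)(t)\big)\le\|u\|_U\qquad\text{for all }u\in U,\ t\in\Delta .
$$
The second requirement can be met because $(Su)(t)=\int_Tk_tu$ with an integrable kernel $k_t$. We have $\int_T k_t(u-\bar u)=\int_T(k_t-\bar k_t)u$, and $\bar k_t\to k_t$ in $L^1$ as the steps shrink.

Choose seminorms $\hat p_i$ and $\hat q_t$, $t\in\Delta$, that are maxima of the moduli of finitely many linear functionals and satisfy
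$$
\hat p_i\le p_{\tau_i}\le2\hat p_i,\qquad \hat q_t\le q_t\le2\hat q_t .
$$
For controls that are constant on the steps, these functionals of $u_i$ and of $x(t;u,\omega)$ define a problem as in Theorem 2. We take $\sim_i$ to be $\sim_{\tau_i}$. A constraint at $\tau_i$ is assigned to step $i$, and a constraint at $\tau_0$ to step $1$.

Averaging the controls given by pairwise solvability shows that the hypothesis of Theorem 2 holds with $2\rho$. We obtain a map $\mathbf u_\Delta:\Omega\to U$, non-anticipative at the instants of $\Delta$, such that for all $\omega$
$$
\|\mathbf u_\Delta(\omega)\|_U\le K_d\rho,\qquad q_t\big(x(t;\mathbf u_\Delta(\omega),\omega)\big)\le K_d\rho\quad(t\in\Delta). \tag{14}
$$
In a convex problem this map is affine.

2\. The ball $\mathbb B=\{u\mid\|u\|_U\le K_d\rho\}$ is weak* compact. By Tychonoff's theorem, the net $(\mathbf u_\Delta)$, directed by inclusion, has a cluster point $\mathbf u$ in $\mathbb B^\Omega$.

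For a fixed $t$, non-anticipativity at $t$ and the second inequality in (14) are closed conditions. They hold for all $\Delta\ni t$, and hence for $\mathbf u$. Being affine is also a closed condition. ∎

**Corollary 1.** If all the m/f $\langle\alpha_\rho\rangle_\tau$, $\tau\in T$, have non-empty values, then $\alpha_{K_d\rho}$ has a non-anticipative selector. Moreover, for every $k\ge1$,
$$
\Gamma_1\le\Gamma_k\le\Gamma\le K_d\,\Gamma_1 .
$$

*Proof.* The hypothesis of the first statement implies pairwise solvability, and so does the inequality $\rho>\Gamma_1$. Apply Theorem 3. The other inequalities hold by definition. ∎

Under symmetric instantaneous constraints on the disturbance, the estimate can be expressed through open-loop problems alone. Let $\dot x=A(t)x+B(t)u+\omega(t)$ and $x(t_0)=0$. Let $\Omega$ consist of all integrable functions with $\omega(t)\in\mathcal Q(t)$ a.e., where $0\in\mathcal Q(t)=-\mathcal Q(t)$. Let $\sim_\tau$ mean equality a.e. on $[t_0,\tau]$. Define the programmed maximin
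$$
\Gamma^{\rm pr}=\sup_{\tau\in T}\ \sup_\omega\ \inf_u\ \mathcal J(u,\omega),
$$
where $\omega\in\Omega$ and $u\in U$ both vanish a.e. on $[t_0,\tau]$.

**Corollary 2.** In this setting, $\Gamma^{\rm pr}\le\Gamma\le2K_d\,\Gamma^{\rm pr}$.

*Proof.* Here $\mathcal J$ is even, homogeneous and subadditive in the pair $(u,\omega)$. Let $\mathbf u$ be a non-anticipative selector of $\alpha_\rho$, and let $\omega$ vanish on $[t_0,\tau]$. Then $\frac12(\mathbf u(\omega)-\mathbf u(-\omega))$ vanishes on $[t_0,\tau]$ and belongs to $\alpha_\rho(\omega)$. This proves the first inequality.

Now let $\rho>\Gamma^{\rm pr}$ and $\omega\sim_\tau\omega'$. Choose a response from $\alpha_\rho$ to the common part $\omega1_{[t_0,\tau]}$. Choose responses from $\alpha_\rho$ to $\omega1_{(\tau,\vartheta]}$ and to $\omega'1_{(\tau,\vartheta]}$ that vanish on $[t_0,\tau]$. Adding the first response to each of the other two shows that $\alpha_{2\rho}$ is pairwise solvable. Apply Theorem 3. ∎

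## 6. Examples

### 6.1. Example 1

We show that the factor in Corollary 1 cannot be less than $n$ when $m=n$, even if $\Gamma_1$ is replaced by $\Gamma_k$ with an arbitrary fixed $k$.

Let $p_t(u)=\sum_j|u^j|$, and take an integer $M>k$. Time is divided into unit slots. A block of rank $0$ is one *working* slot. A block of rank $j\ge1$ consists of a *loading* slot, then a *disturbance* slot, and then $M$ blocks of rank $j-1$. It therefore contains $M^j$ working slots. The interval $T$ is a block of rank $n$. The dynamics is as follows:

- in a working slot, $\dot x^j=M^{-j}u^j$ for all $j$;
- in the loading slot of a block of rank $j$, $\dot x^j=u^j$;
- in its disturbance slot, $\dot x^j=\omega$.

All other derivatives are zero, and $x(t_0)=0$. The disturbance takes an arbitrary constant value in $[-1,1]$ on each disturbance slot, regarded as open on the left, and is zero elsewhere. Let $q_t(x)=M\max|x^j|$, where the maximum is over those $j\ge1$ for which a block of rank $j$ ends at $t$. At other instants $q_t=0$.

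Let a non-anticipative selector of $\alpha_\rho$ be given. Going through the blocks in order of time, choose $\omega=\pm1$ with the sign that $x^j$ has at the beginning of the disturbance slot. Then $|x^j|\ge1$ at the end of this slot, while $|x^j|\le\rho/M$ at the end of the block. So the mean of $|u^j|$ over the working slots of each block of rank $j$ is at least $1-\rho/M$. Averaging over all working slots and summing over $j$ gives $\rho\ge n(1-\rho/M)$. Thus
$$
\Gamma\ge\frac n{1+n/M}.
$$

Now let $\#\Delta\le k$. Call a block of positive rank that starts at $a$ *cut* if $\Delta$ meets $[a,a+2)$. At most $k$ blocks are cut.

In an uncut block of rank $j$, cancel its disturbance $\omega$ in advance, by putting $u^j=-\omega$ in the loading slot. In a cut block of rank $j$, use those of its working slots that lie in no cut block of lower rank. They form a fraction $\lambda\ge1-k/M$ of its working slots, and on them we put $u^j=-\omega/\lambda$. All other control components are zero.

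This rule is non-anticipative at the instants of $\Delta$. At most one control component is non-zero at any time, and $x^j=0$ at the end of every block of rank $j$. Thus
$$
\Gamma_k\le\frac1{1-k/M}.
$$
Letting $M\to\infty$ proves the assertion.

### 6.2. Example 2

If the disturbance enters the matrix of the system, no bound of the above kind holds, even for $n=2$ and $m=1$. On $T=[0,4]$, let
$$
\dot x^1=1_{(0,1]\cup(2,3]}(t)\,u,\qquad \dot x^2=\omega(t)x^1,\qquad x(0)=(0,1).
$$
The disturbance equals $\omega_1=\pm1$ on $(1,2]$, equals $\omega_2=\pm1$ on $(3,4]$, and is zero elsewhere. Let $\mathcal J=\max\{\operatorname{ess\,sup}|u|,\ M|x^2(4)|\}$. We have
$$
x^2(4)=1+\omega_1x^1(1)+\omega_2x^1(3).
$$
Under any non-anticipative strategy, the mean of $x^2(4)$ over the four disturbances is $1$. Hence $\Gamma\ge M$.

For $\tau\le2$, put $u=-\omega_2$ on $(2,3]$. For $\tau>2$, put $u=-\omega_1$ on $(0,1]$ and $u=\omega_1$ on $(2,3]$. In both cases let $u=0$ elsewhere. The rule is non-anticipative at $\tau$ and gives $x^2(4)=0$. Hence $\Gamma_1\le1$.

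## 7. Conclusion

For linear systems with additive disturbances and symmetric constraints, the largest possible ratio $\Gamma/\Gamma_1$ with $m=n$ lies between $n$ and $O(n\ln^8(2n))$. The same bounds hold for $\Gamma/\Gamma_k$ with any fixed $k$. The compactness argument in Theorem 3 also shows that $\Gamma_k\to\Gamma$ for each system, and Example 1 shows that for $n\ge2$ this convergence is not uniform over systems. In the worst case, therefore, one instant is as informative as any fixed number of instants, up to logarithmic factors.

Several questions remain. We have not optimized the exponent $8$, and we do not know whether any logarithm is needed. In continuous time the selector is obtained by compactness, and we make no claim about its measurability. It would also be useful to compute the matrices of Remark 1 efficiently, since they turn independently computed one-instant solutions into a non-anticipative one.
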